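# Maximizing Monotone Submodular Continuous Functions without the Lipschitz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Qian and Tang (2018) maximize a monotone function with submodularity ratio $\alpha$ over a polytope by discretization. They obtain the ratio $(\alpha/2)(1-e^{-\alpha})$, up to an additive error, when the function is Lipschitz and the frontier vertices are orthogonal. In this paper, we determine how far this guarantee can be improved when the number of evaluations may not depend on the Lipschitz constant. The optimal ratio is exactly $\alpha/(1+\alpha)$. It is attainable on every polytope, with no additive error and no continuity assumption, and it cannot be exceeded even on a segment. We also study its cost. For orthogonal vertices, polynomially many evaluations suffice. For a fixed number $m$ of arbitrary vertices in $\mathbb R^n$, $\Theta(n^{m-2})$ evaluations are necessary and sufficient. For arbitrary polytopes, the smallest discretization that preserves a $(1/2-\epsilon)$ fraction of every monotone submodular maximum has worst-case size $2^{(1+o(1))\,n\min\{n,\log_2(1/\epsilon)\}}$.

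## 1 Introduction

A monotone submodular set function can be maximized under a size constraint within the factor $1-1/e$, and polynomially many evaluations cannot do better (Nemhauser et al., 1978; Nemhauser & Wolsey, 1978). On the integer lattice, submodularity is weaker than the diminishing return (DR) property. Constant factors are still achieved there by greedy algorithms that add several copies of an element at once (Alon et al., 2012; Soma et al., 2014).

In continuous domains, most work assumes the DR property (Bian et al., 2017). Two results for monotone functions without it are closest to ours. Zhang et al. (2018) replace a polytope with $m$ vertices by the lattice of averages of $l$ vertices. If the undominated vertices are orthogonal, their algorithm LDGM-G achieves the ratio $(\alpha/2)(1-e^{-\alpha})$ with additive error $O(mDL/l)$. Here $D$ is the radius of the polytope and $L$ is a Lipschitz constant on its frontier. For $\alpha=1$ and one linear constraint, Feldman and Karbasi (2020) achieve $1-1/e-\epsilon$, with an additive error proportional to the Lipschitz constant of the gradient.

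Neither guarantee covers the objectives with which Zhang et al. motivate derivative-free optimization, namely generalized maximum coverage and text summarization. These functions take finitely many values, so they are Lipschitz on a connected frontier only if they are constant there.

In this paper, we determine what can be guaranteed without the Lipschitz condition. We prove the following results.

- **The optimal ratio is $\alpha/(1+\alpha)$.** Exceeding it by $\epsilon$ takes $\Omega(\log(\epsilon L))$ evaluations, even in dimension two (Theorem 3). Under the orthogonality condition of LDGM-G, it is attained exactly with $\mathrm{poly}(m,1/\alpha)$ evaluations (Theorem 1). This raises $0.316$ to $1/2$ at $\alpha=1$, and $\Theta(\alpha^2)$ to $\Theta(\alpha)$ for small $\alpha$.
- **Orthogonality is not needed for this ratio.** For $m$ arbitrary vertices, $(2m^2)^m n^{m-2}$ evaluations chosen in advance attain it (Theorem 2). For every fixed $m\ge3$ the exponent $m-2$ is optimal, even for adaptive randomized algorithms (Theorem 4).
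- **The best discretization has a sharp size.** Every compact set has a finite subset that preserves a $(1/2-\epsilon)$ fraction of every monotone submodular maximum. As $n\to\infty$ and $\epsilon\to0$, the optimal worst-case size is $2^{(1+o(1))\,n\min\{n,\log_2(1/\epsilon)\}}$ (Theorem 5). In particular it is $2^{(1+o(1))n^2}$ at the fraction $1/2$. Above $1/2$, no finite size suffices.

The last result is related to work on domination. Bárány and Lehel (1987) showed that every compact set has a subset, of doubly exponential size, whose pairs span boxes covering the set. With our Lemma 1, this already gives a finite discretization. Alon et al. (2006) showed that $O(n\log n)$ points can dominate every other point in a majority of $n$ linear orders. Bazgan et al. (2023) applied this to Pareto sets that are exact in half of the objectives, and showed that one half is the limit there. Charikar et al. (2025) and Bourneuf et al. (2025) gave approximate versions of constant size. These majority results concern one weighting of the coordinates, whereas a discretization must serve all weightings at once. Objective-independent candidate sets were also studied by Adamczyk et al. (2026), for unconstrained maximization of set functions.

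Section 2 defines the problem and characterizes discretizations. Section 3 gives the algorithms, Section 4 gives the matching bounds, and Section 5 concludes. All proofs appear in the supplementary material.

## 2 Monotone Submodular Continuous Maximization

**Notation.** Let $[n]=\{1,\dots,n\}$, and let $\chi_i$ be the $i$-th unit vector. Inequalities, rounding, the maximum $\vee$ and the minimum $\wedge$ act coordinate-wise. We write $|x|$ and $\|x\|$ for the $\ell_1$ and Euclidean norms, and $w(A)=\sum_{i\in A}w_i$. The coordinates in which $s$ reaches $x$ form the set
$$A(s,x)=\{i\in[n]: s_i\ge x_i\}.$$
Functions are defined on a box $\mathcal X=\prod_i[0,u_i]$ containing the feasible set. They may be discontinuous.

**Definition 1 (Submodularity Ratio; Zhang et al., 2018).** For $\alpha\in(0,1]$, let $\mathcal F_\alpha$ consist of the monotone functions $f:\mathcal X\to\mathbb R$ with $f(0)=0$ such that
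$$f(x+k\chi_i)-f(x)\ \ge\ \alpha\,\big(f(y+k\chi_i)-f(y)\big) \tag{1}$$
whenever $x\le y$, $x_i=y_i$, $k\ge0$ and all four points lie in $\mathcal X$.

The class $\mathcal F_1$ consists of the normalized monotone submodular functions (Bian et al., 2017).

**Definition 2 (The General Problem).** Given $E=\{v_1,\dots,v_m\}\subseteq\mathbb R^n_+$ and a value oracle for $f\in\mathcal F_\alpha$, find a point of $\mathcal P=conv(E)$ whose value approximates $\mathrm{OPT}=\sup_{\mathcal P}f$.

Our lower bounds allow evaluations anywhere in $\mathcal X$. The next definition describes a finite set that can replace the feasible region for all objectives.

**Definition 3 (Discretization).** Let $K\subseteq\mathcal X$ be nonempty and compact. A nonempty finite set $S\subseteq K$ is a *$\rho$-discretization* of $K$ if $\max_S f\ge\rho\sup_K f$ for every $f\in\mathcal F_1$.

For $\rho\in(0,1)$, put
$$r_\alpha(\rho)=\frac{\alpha\rho}{1-\rho+\alpha\rho},\qquad\text{so that}\qquad r_\alpha(1/2)=\frac{\alpha}{1+\alpha}.$$
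Lemma 1 replaces the objective by a weighting of the coordinates. Lemma 2 shows that this replacement loses nothing, and that the same discretizations serve every $\alpha$.

**Lemma 1.** For every $f\in\mathcal F_\alpha$ and $x\in\mathcal X$ there is $w\in\mathbb R^n_+$ such that, for all $s\in\mathcal X$ and $\rho\in(0,1)$,
$$w(A(s,x))\ge\rho|w|\quad\Longrightarrow\quad f(s)\ge r_\alpha(\rho)f(x).$$
In particular, $x\le s\vee s'$ implies $\max\{f(s),f(s')\}\ge\frac{\alpha}{1+\alpha}f(x)$.

**Lemma 2.** Let $\alpha\in(0,1]$ and $\rho\in(0,1)$. For a nonempty finite set $S\subseteq K$, the following are equivalent.

(a) $S$ is a $\rho$-discretization of $K$.

(b) For every $x\in K$ and $w\in\mathbb R^n_+$, some $s\in S$ satisfies $w(A(s,x))\ge\rho|w|$.

(c) $\max_S f\ge r_\alpha(\rho)\sup_K f$ for every $f\in\mathcal F_\alpha$.

## 3 The Proposed Approach

Without continuity, rounding a coordinate down can lose its entire contribution. Both of our algorithms therefore rely on rounding up, and pay for it by giving up other coordinates. Deleting the points of $E$ that are dominated by other points of $E$ does not change $\mathrm{OPT}$. We assume that this has been done and that $m\ge2$ points remain.

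Algorithm 1 treats the case in which these points are orthogonal. It uses the lattice and the average marginal gains of LDGM-G. It also guesses the first step, an idea from partial enumeration (Sviridenko, 2004; Feldman & Karbasi, 2020).

> **Algorithm 1: Seeded Lattice Greedy**
>
> **Input:** $f\in\mathcal F_\alpha$, the value $\alpha$, and orthogonal points $v_1,\dots,v_m$
>
> 1. Set $l=\lceil4m^2/\alpha\rceil$. Write $F(z)=f(\frac1l\sum_j z_jv_j)$ for $z\in\{0,\dots,l\}^m$.
> 2. Let $S$ contain $v_j$ and $\frac1{m-1}\sum_{k\ne j}v_k$ for every $j\in[m]$.
> 3. For each $j\in[m]$ and $h\in[l]$:
>    - Set $z=h\chi_j$.
>    - While $|z|<l$, choose $i\in[m]$ and $k\in[l-|z|]$ maximizing $(F(z+k\chi_i)-F(z))/k$, and add $k\chi_i$ to $z$.
>    - Add $\frac1l\sum_i z_iv_i$ to $S$.
> 4. Return the best point of $S$.

Algorithm 2 treats arbitrary vertices. It cuts the polytope along the coordinate hyperplanes through a vertex and gives each piece its own lattice. The basis of each lattice is a barycentric spanner in the sense of Awerbuch and Kleinberg (2008).

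> **Algorithm 2: Subdivided Lattice Search**
>
> **Input:** $f\in\mathcal F_\alpha$ and points $v_1,\dots,v_m$
>
> 1. Set $d=m-1$, $l=md$, $\Delta=\{\mu\in\mathbb R^d_+:|\mu|\le1\}$ and $S=\emptyset$.
> 2. For each $j\in[m]$, let $V_j$ be the matrix with columns $v_k-v_j$, $k\ne j$. The nonzero rows of $V_j$ define hyperplanes $(V_j\mu)_i=0$, which cut $\Delta$ into closed full-dimensional pieces. For each piece $B$:
>    - Choose vertices $b_1,\dots,b_d$ of $B$ maximizing $|\det(b_1,\dots,b_d)|$.
>    - For each $z\in\{-l,\dots,l\}^d$ with $\mu=\frac1l\sum_k z_kb_k\in\Delta$, add $v_j+V_j\mu$ to $S$.
> 3. Return the best point of $S$.

### 3.1 Approximation Guarantee

**Theorem 1.** If $v_1,\dots,v_m$ are orthogonal, Algorithm 1 makes $O(m^8/\alpha^3)$ evaluations and finds $x\in\mathcal P$ with
$$f(x)\ge\frac{\alpha}{1+\alpha}\cdot\mathrm{OPT}.$$

The proof distinguishes two cases. If a good solution has at most one large coefficient, two points from line 2 cover it. If it has two, we keep the more valuable one and drop the other. The freed budget pays for rounding up the remaining coefficients.

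**Theorem 2.** For arbitrary $v_1,\dots,v_m\in\mathbb R^n_+$, Algorithm 2 makes at most $(2m^2)^m n^{m-2}$ evaluations and finds $x\in\mathcal P$ with
$$f(x)\ge\frac{\alpha}{1+\alpha}\cdot\mathrm{OPT}.$$

Here a feasible point is compared with a vertex $v_j$ that has coefficient at least $1/m$ in it. The vertex covers some of its coordinates. The large coefficient leaves room to move away from $v_j$ to a lattice point, which covers the others.

### 3.2 Discussion

The lattice of Zhang et al. cannot replace the subdivision in Algorithm 2, for any $l$ depending only on $m$ and $n$. Given $l$, let $v_j\in\mathbb R^m$ have entries $0$ before position $j$, $l+1$ at position $j$, and $l$ afterwards. A convex combination $x=\sum_j\lambda_jv_j$ satisfies
$$x_i=l+\lambda_i-l\sum_{j>i}\lambda_j .$$
Let $f(x)$ count the coordinates larger than $l$. If all $\lambda_j$ are multiples of $1/l$, only the last index in the support of $\lambda$ is counted. If $\lambda_i$ is proportional to $(l+2)^{-i}$, all $m$ indices are counted. The whole lattice therefore achieves only $\mathrm{OPT}/m$.

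Theorem 1 also covers the constraint $\{a^Tx\le b,\ 0\le x\le c\}$ with all $a_i>0$. We run Algorithm 1 on $f(x\wedge c)$, which still satisfies (1), over $\{a^Tx\le b,\ x\ge0\}$, and truncate the output at $c$.

Algorithm 2 chooses its points before seeing any value. Additive noise of magnitude at most $\delta$ therefore costs at most $2\delta$.

## 4 Analysis of Optimality

In this section, we give lower bounds for the ratio, for the number of evaluations, and for the size of a discretization.

### 4.1 Approximation Ratio

**Theorem 3.** Let $\mathcal P=conv\{\chi_1,\chi_2\}\subseteq\mathbb R^2$, and let $N$ be a positive integer. For every randomized algorithm making at most $q$ evaluations, there is a $3N$-Lipschitz function $f\in\mathcal F_\alpha$ with $\mathrm{OPT}=1+\alpha$ on which the output $x$ satisfies
$$\mathbb E[f(x)]\le\left(\frac{\alpha}{1+\alpha}+\frac{3^{q+1}}{N}\right)\mathrm{OPT}.$$

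The function has one threshold in each coordinate, and both are reached only on a short hidden interval. With $L=3N$, gaining $\epsilon$ over $\alpha/(1+\alpha)$ takes at least $\log_3(\epsilon L)-2$ evaluations. In particular, this segment has no $\rho$-discretization for any $\rho>1/2$.

### 4.2 Number of Evaluations

**Theorem 4.** Let $m\ge3$ and $n\ge2m-3$. There is a convex hull of $m$ points in $\mathbb R^n_+$ with the following property. Any randomized algorithm that reaches $\frac{\alpha}{1+\alpha}\mathrm{OPT}$ on it with probability at least $2/3$ for every $f\in\mathcal F_\alpha$ needs, in the worst case, at least
$$\frac12\left\lceil\frac{n}{2m-4}\right\rceil^{m-2}-1$$
evaluations.

Thus the optimal ratio costs $\Theta(n^{m-2})$ evaluations for fixed $m$. Taking $n=2m-3$ shows that the cost can be exponential in $m$, so Theorem 1 does need an assumption on the vertices. The proof hides a good solution near a vertex, at an unknown distance and in an unknown cone of directions. An algorithm has to find one of the two.

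### 4.3 Size of the Discretization

For $\epsilon\in[0,1/2)$, let $\mathcal N(n,\epsilon)$ be the least number such that every polytope in $\mathbb R^n_+$ has a $(1/2-\epsilon)$-discretization with at most that many points. By Lemma 2, it is also the number needed for the ratio $r_\alpha(1/2-\epsilon)=\frac{\alpha}{1+\alpha}-\Theta(\alpha\epsilon)$ on $\mathcal F_\alpha$.

**Theorem 5.** As $n\to\infty$ and $\epsilon\to0$, at arbitrary rates and with $\epsilon=0$ allowed,
$$\log_2\mathcal N(n,\epsilon)=(1+o(1))\;n\cdot\min\{n,\ \log_2(1/\epsilon)\}.$$
The upper bound holds for all nonempty compact subsets of $\mathbb R^n_+$.

We describe the proof through three lemmas. Lemma 3 handles one weight vector. It adapts the minimax and sampling argument of Alon et al. (2006) to weights and to compact sets. The upper bound follows by taking a union over representative weights.

**Lemma 3.** Let $k_n=\lceil4n\ln(4n+1)\rceil$. For every nonempty compact $K\subseteq\mathbb R^n_+$ and every $w\in\mathbb R^n_+$, there is $S_w\subseteq K$ with at most $k_n$ points such that each $x\in K$ has some $s\in S_w$ with $w(A(s,x))\ge|w|/2$.

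For the lower bound, we construct a polytope in which different weights require different points.

**Definition 4 (Splittable Weights).** A finite set $W\subseteq\mathbb R^n_+$ of probability vectors is *$\epsilon$-splittable* if the following holds for every $W'\subseteq W$ with at least two elements. There is $\sigma\in\{\pm1\}^n$ such that $|\langle\sigma,w\rangle|>2\epsilon$ for all $w\in W'$, and $\langle\sigma,w\rangle$ takes both signs on $W'$.

**Lemma 4.** If $W$ is $\epsilon$-splittable, then $\mathcal N(n,\epsilon)\ge|W|$.

**Lemma 5.** As $n\to\infty$ and $\epsilon\to0$, there are $\epsilon$-splittable sets with $\log_2|W|\ge(1-o(1))\,n\min\{n,\log_2(1/\epsilon)\}$.

Lemma 4 turns successive splits into lexicographic orders, a device familiar from order dimension (Hoşten & Morris, 1999). It then spaces the ranks geometrically, so that taking convex combinations does not help.

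For very small $\epsilon$, Lemma 5 counts weighted majority rules that have a margin on a common family of sign vectors. This parallels Zuev's (1989) count of threshold functions, and the margin comes from a theorem of Tikhomirov (2020). For larger $\epsilon$, we draw the binary digits of the weights from error-correcting codes.

## 5 Conclusion

We have shown that $\alpha/(1+\alpha)$ is the best ratio for monotone weakly submodular maximization over polytopes that can be guaranteed independently of the Lipschitz constant. It needs neither continuity nor orthogonality. We determined the number of evaluations it requires for any fixed number of vertices, and the optimal size of a discretization in terms of the dimension. The lower bound of Theorem 5 concerns points chosen in advance. For adaptive algorithms with no limit on the number of vertices, our results place the cost of the optimal ratio between $2^{\Omega(n)}$ and $2^{(1+o(1))n^2}$, and we leave this gap open.

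---

# Supplementary Material

## 1 Detailed Proofs in Section 2

**Proof of Lemma 1.** Let $g(C)=f(\sum_{i\in C}x_i\chi_i)$, and define
$$w_i=\min_{C\subseteq[i-1]}\big(g(C\cup\{i\})-g(C)\big)\ge0 .$$
Fix $s$ and put $A=A(s,x)$. Adding the elements of $A$ in increasing order gives $f(s)\ge g(A)\ge w(A)$. Adding the remaining elements in increasing order gives
$$f(x)-f(s)\le g([n])-g(A)=\sum_{i\notin A}\big(g(A\cup[i])-g(A\cup[i-1])\big)\le\frac{w([n]\setminus A)}{\alpha}.$$
The last step is (1), because the set attaining $w_i$ is contained in $A\cup[i-1]$.

If $w(A)\ge\rho|w|$, then
$$(1-\rho)f(s)\ge(1-\rho)w(A)\ge\rho\,w([n]\setminus A)\ge\alpha\rho\,(f(x)-f(s)),$$
which rearranges to the claim. If $x\le s\vee s'$, then $A(s,x)\cup A(s',x)=[n]$, so one of the two sets carries at least half of the weight. $\square$

All our hard functions are built with the map
$$\phi_b(t)=\alpha\min\{t,b\}+\max\{t-b,0\},\qquad b>0.$$

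**Lemma 6.** If $g\in\mathcal F_1$, then $\phi_b\circ g\in\mathcal F_\alpha$.

**Proof.** Monotonicity and normalization are clear. Let $\delta_x\ge\delta_y\ge0$ be the increments of $g$ at the points $x$ and $y$ of (1). The slopes of $\phi_b$ lie in $[\alpha,1]$. Hence the increment of $\phi_b\circ g$ is at least $\alpha\delta_x$ at $x$ and at most $\delta_y$ at $y$. $\square$

**Proof of Lemma 2.** Statement (a) is statement (c) with $\alpha=1$. It therefore suffices to show that (b) and (c) are equivalent for each $\alpha$. Lemma 1 shows that (b) implies (c).

Suppose that (b) fails for $x$ and $w$. Coordinates with $x_i=0$ belong to every $A(s,x)$, so (b) still fails after their weights are set to zero. The remaining weight is positive, and we normalize it to $1$. The function $g(y)=w(A(y,x))$ is a sum of nondecreasing one-variable functions and vanishes at $0$. Thus $f=\phi_\rho\circ g\in\mathcal F_\alpha$. We have $f(x)=1-\rho+\alpha\rho$, while $f(s)<\alpha\rho$ for every $s\in S$. So (c) fails. $\square$

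## 2 Detailed Proofs in Section 3

**Proof of Theorem 1.** All points of $S$ are feasible. There are $ml$ runs, each with at most $l$ iterations of $O(ml)$ evaluations. This gives the stated count.

Orthogonal nonnegative vectors have disjoint supports. Applying (1) successively to the coordinates in the support of $v_i$ shows that $F$ satisfies (1) on $\{0,\dots,l\}^m$.

Fix $x=\sum_j\lambda_jv_j\in\mathcal P$, with labels chosen so that $\lambda_1\ge\dots\ge\lambda_m$. We show that $S$ contains a point of value at least $\frac{\alpha}{1+\alpha}f(x)$. If $\lambda_2\le1/m$, then $x\le v_1\vee\frac1{m-1}\sum_{k\ge2}v_k$, and Lemma 1 applies.

Otherwise, let $y=\lceil l\lambda\rceil$. Then $F(y)\ge f(x)$, $|y|\le l+m$ and $y_1,y_2>l/m$. Put
$$u=y-y_1\chi_1-y_2\chi_2,\qquad R=|u|,\qquad c=\max_i u_i\le\min\{R,y_1,y_2\}.$$
Exchange the labels $1$ and $2$ if necessary, so that $a=F(y_1\chi_1)\ge F(y_2\chi_2)$. Let $T=F(y_1\chi_1+u)$. By (1), $F(y)-T\le a/\alpha$, that is,
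$$\alpha T+a\ge\alpha f(x). \tag{2}$$

We claim that the run started at $y_1\chi_1$ ends with
$$T-F(z)\le\frac{T-a}{1+\alpha}. \tag{3}$$
If $R=0$, then $T=a$ and this is clear. Let $R>0$, and consider an iteration that starts with $|z|\le l-c$. Each positive number $k_i=\max\{u_i-z_i,0\}$ is at most $c$, so it is an admissible step length. Suppose that the chosen step has length $k$ and gain $G$. Since $z\ge y_1\chi_1$ and $\sum_ik_i\le R$,
$$T-F(z)\le F(z\vee u)-F(z)\le\frac1\alpha\sum_i\big(F(z+k_i\chi_i)-F(z)\big)\le\frac R\alpha\cdot\frac Gk .$$
The step therefore multiplies $\max\{T-F(z),0\}$ by at most $e^{-\alpha k/R}$.

Such iterations continue until $|z|>l-c$. Their total length is at least
$$l-c-y_1\ \ge\ R+y_2-c-m\ \ge\ \max\{R,y_2\}-m\ \ge\ \Big(1-\frac{m^2}{l}\Big)\max\{R,y_2\}\ \ge\ \Big(1-\frac\alpha4\Big)R,$$
where the third inequality uses $y_2>l/m$. Later iterations do not decrease $F$. As $\alpha-\alpha^2/4\ge\ln(1+\alpha)$ on $[0,1]$, we obtain (3).

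By (3) and (2), $F(z)\ge\frac{\alpha T+a}{1+\alpha}\ge\frac{\alpha}{1+\alpha}f(x)$. $\square$

Below we use the classical fact that $N\ge1$ hyperplanes through the origin cut $\mathbb R^d$ into at most
$$2\sum_{k=0}^{d-1}\binom{N-1}{k}\le2N^{d-1} \tag{4}$$
open cells (Cover, 1965).

**Proof of Theorem 2.** We have $S\subseteq\mathcal P$ because $\mathcal P=v_j+V_j\Delta$. By (4),
$$|S|\le m\cdot2n^{m-2}(2l+1)^{m-1}\le(2m^2)^mn^{m-2}.$$
Taking $z=0$ shows that every $v_j$ lies in $S$.

Let $x\in\mathcal P$. Some $v_j$ has coefficient at least $1/m$ in a convex representation of $x$. Hence $x=v_j+V_j\mu$ with $\mu\ge0$ and $|\mu|\le1-1/m$. Let $B$ be a piece containing $\mu$.

The absolute determinant is convex in each column, so $b_1,\dots,b_d$ maximize it over all of $B^d$. They form a basis since $B$ is full-dimensional. By Cramer's rule, $\mu=\sum_kc_kb_k$ with $|c_k|\le1$. Let $z_k=\lceil lc_k\rceil$ and $\mu'=\frac1l\sum_kz_kb_k$. Then
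$$\mu'=\mu+\sum_k\delta_kb_k,\qquad0\le\delta_k<1/l .$$
Thus $\mu'\ge0$ and $|\mu'|\le1-1/m+d/l=1$, so $s=v_j+V_j\mu'$ belongs to $S$.

Each row of $V_j$ defines a linear form that is nonnegative throughout $B$ or nonpositive throughout $B$. If row $i$ is nonnegative, then $s_i-x_i=\sum_k\delta_k(V_jb_k)_i\ge0$. If it is nonpositive, then $x_i\le(v_j)_i$. Therefore $x\le s\vee v_j$, and Lemma 1 completes the proof. $\square$

## 3 Detailed Proofs in Section 4

For Theorems 3 and 4, we bound the performance of a deterministic algorithm on a uniformly random member of a finite family. Averaging over the algorithm's random choices then gives the randomized statements.

### 3.1 Detailed Proofs in Section 4.1

**Proof of Theorem 3.** Let $c(t)=\min\{1,\max\{0,t\}\}$. For $j\in[N]$, define
$$f_j(y)=\phi_1\big(c(2Ny_1-2j+2)+c(2Ny_2-2N+2j)\big).$$
This function is $3N$-Lipschitz, and it lies in $\mathcal F_\alpha$ by Lemma 6. It attains its maximum $1+\alpha$ at the feasible point with $y_1=(j-\frac12)/N$.

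Say that $y$ *touches* $j$ if $y_1$ or $1-y_2$ lies in the open interval $(\frac{j-1}{N},\frac jN)$. A point touches at most two indices. If $y$ does not touch $j$, both terms inside $\phi_1$ are $0$ or $1$, so $f_j(y)\in\{0,\alpha,1+\alpha\}$. If $y$ is also feasible, then $y_1=1-y_2$, exactly one term equals $1$, and $f_j(y)=\alpha$.

Follow the algorithm along all answer sequences from $\{0,\alpha,1+\alpha\}$. The resulting ternary tree contains fewer than $3^{q+1}/2$ query and output points. They touch fewer than $3^{q+1}$ indices. For any other $j$, the run on $f_j$ stays in this tree and returns the value $\alpha$. Averaging over $j$ proves the theorem. $\square$

### 3.2 Detailed Proofs in Section 4.2

**Proof of Theorem 4.** Put
$$d=m-2,\qquad k=\lceil n/(2d)\rceil-1\ge1,\qquad h=dk,\qquad\gamma=\frac1{2d(k+1)}.$$

*The polytope.* We use $2h+1\le n$ coordinates and set the others to zero. They are indexed by $0$ and by $I=[d]\times[k]\times\{+,-\}$. For $\mu\in\mathbb R^{d+1}_+$ with $t=|\mu|\le1$, define
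$$x_0(\mu)=1-t,\qquad x_{(a,b,\pm)}(\mu)=1\pm(\mu_a-2\gamma bt).$$
Note that $|\mu_a-2\gamma bt|\le t$. The image $\mathcal P$ of this affine map is the convex hull of $d+2=m$ nonnegative points.

*The functions.* For $c\in\{0,\dots,k\}^d$, let
$$A_c=\{(a,b,+):b\le c_a\}\cup\{(a,b,-):b>c_a\}.$$
These are $(k+1)^d$ distinct sets of size $h$. For $T\subseteq I$, let
$$\psi_c(T)=\frac{|T|(4h-|T|)+\mathbf 1[T=A_c]}{3h^2}.$$
The first term of the numerator has first differences at least $1$ and second differences $-2$. The indicator changes each difference by at most $1$. Hence $\psi_c$ is monotone and submodular.

Suppose that the algorithm makes at most $q$ evaluations, and let $N=6(n+1)^q$. For $p\in[N]$, set $\delta_p=(\gamma/2)^p$ and
$$T_p(y)=\{i\in I:y_i\ge1+\gamma\delta_p\},\qquad f_{p,c}(y)=\phi_1\big(\mathbf 1[y_0\ge1-\delta_p]+\psi_c(T_p(y))\big).$$
The function inside $\phi_1$ lies in $\mathcal F_1$, so $f_{p,c}\in\mathcal F_\alpha$.

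*The optimum.* Take $\mu_a=(2c_a+1)\gamma\delta_p$ for $a\in[d]$. These entries sum to less than $\delta_p$, and we choose $\mu_{d+1}$ so that $|\mu|=\delta_p$. Then $x_0(\mu)=1-\delta_p$ and $T_p(x(\mu))=A_c$. Hence $\mathrm{OPT}>1+\alpha$, and a successful output must make the argument of $\phi_1$ larger than $1$.

A feasible point $y$ has $|T_p(y)|\le h$, because at most one coordinate of each $\pm$ pair exceeds $1$. So $\psi_c(T_p(y))\le1$ unless $T_p(y)=A_c$. A successful output $y$ therefore satisfies one of two conditions:

(i) $T_p(y)=A_c$.

(ii) $y_0\ge1-\delta_p$ and $T_p(y)\ne\emptyset$.

Condition (ii) implies $1-y_0\in[\gamma\delta_p,\delta_p]$. These intervals are disjoint for different $p$.

*The algorithm.* Let $f_p$ be $f_{p,c}$ with the term $\mathbf 1[T=A_c]$ removed. For a fixed query $y$, each of the at most $n$ threshold tests changes at most once as $p$ increases. Thus $f_p(y)$ takes at most $n+1$ values. The runs on $f_1,\dots,f_N$ consequently have at most $(n+1)^q$ different outputs. So the output on $f_p$ satisfies (ii) for at most $N/6$ values of $p$.

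Fix any other $p$. The run on $f_p$ involves at most $q+1$ points, including the output. For all but $q+1$ values of $c$, none of these points has $T_p(y)=A_c$. For such $c$, the run on $f_{p,c}$ is identical and fails. The success probability is therefore at most $\frac16+(q+1)/(k+1)^d$. It can reach $2/3$ only if $q\ge\frac12(k+1)^d-1$. $\square$

### 3.3 Detailed Proofs in Section 4.3

**Proof of Lemma 3.** Write $s\succeq x$ if $w(A(s,x))\ge|w|/2$. For any two vectors, at least one of $s\succeq x$ and $x\succeq s$ holds.

First let $K$ be finite. Two independent samples $s,x$ from any distribution on $K$ satisfy $s\succeq x$ with probability at least $1/2$. By the minimax theorem, there is a distribution of $s$ on $K$ with $\Pr[s\succeq x]\ge1/2$ for every $x\in K$.

For each $i$, group the values $t\in\{x_i:x\in K\}$ according to $\lfloor4n\Pr[s_i\ge t]\rfloor$. For $x\in K$, let $\bar x_i$ be the largest value in the group of $x_i$. Then $\bar x\ge x$, and there are at most $(4n+1)^n$ different vectors $\bar x$. Moreover, $\Pr[x_i\le s_i<\bar x_i]\le1/(4n)$, so $\Pr[s\succeq\bar x]\ge1/4$.

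Draw $k_n$ independent samples. The probability that some $\bar x$ has no sample $s\succeq\bar x$ is at most $(4n+1)^n(3/4)^{k_n}<1$. Since $s\succeq\bar x$ implies $s\succeq x$, the finite case follows.

Now let $K$ be compact. For each $x\in K$, the tuples in $K^{k_n}$ having a member $s\succeq x$ form a closed set. By the finite case, any finitely many of these sets intersect. By compactness, all of them have a common element. $\square$

**Proof of Lemma 4.** We define $n$ linear orders on $W$ recursively. Take a vector $\sigma$ that splits $W$, and let $W_+$ and $W_-$ be the parts on which $\langle\sigma,w\rangle$ is positive and negative. Order $i$ places all of $W_+$ above all of $W_-$ if $\sigma_i=1$, and below if $\sigma_i=-1$. Then recurse within each part. Let $N=|W|$, and let $\pi_i(w)\in[N]$ be the rank of $w$ in order $i$, counted from the bottom.

For distinct $u,w\in W$, consider the vector $\sigma$ that separates them. The point $u$ is above $w$ in order $i$ exactly when $\sigma_i$ and $\langle\sigma,w\rangle$ have opposite signs. Hence
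$$w(\{i:\pi_i(u)>\pi_i(w)\})=\frac{1-|\langle\sigma,w\rangle|}{2}<\frac12-\epsilon. \tag{5}$$

Define $v^w_i=1-(2N)^{-\pi_i(w)}$ and $\mathcal P=conv\{v^w:w\in W\}$. Let $s\in\mathcal P$, and choose $u$ such that $v^u$ has coefficient at least $1/N$ in a convex representation of $s$. If $\pi_i(w)>\pi_i(u)$, then
$$1-s_i\ge\frac1N(2N)^{-\pi_i(u)}>(2N)^{-\pi_i(w)}=1-v^w_i ,$$
so $i\notin A(s,v^w)$. By (5), $w(A(s,v^w))<1/2-\epsilon$ for every $w\ne u$.

Each point of $\mathcal P$ thus meets the requirement of Lemma 2(b) for at most one of the $N$ pairs $(v^w,w)$. A $(1/2-\epsilon)$-discretization needs at least $N$ points. $\square$

For the next proof, we use Theorem A of Tikhomirov (2020) in the following form. For every $\zeta>0$ there is $C\ge1$ such that, for all sufficiently large $n$, an $n\times n$ matrix $B$ of independent uniform signs satisfies
$$\Pr\big[s_{\min}(B)\le t/\sqrt n\big]\le(1/2+\zeta)^n+Ct\qquad\text{for all }t>0. \tag{6}$$
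Here $s_{\min}$ is the least singular value.

**Proof of Lemma 5.** Let $\kappa=\min\{n,\log_2(1/\epsilon)\}$. Increasing $\epsilon$ only strengthens Definition 4, so we may assume $\epsilon=2^{-\kappa}$. Fix $\eta\in(0,1/6)$, and let $n$ and $\kappa$ be sufficiently large in terms of $\eta$.

***Case 1: $\kappa\ge\sqrt n$.*** Let $M=\lfloor2^{(1-\eta)\kappa}\rfloor$. Take $C$ from (6) with $1/2+\zeta=2^{-(1-\eta/2)}$, and put $c=1/(8C)$. Draw independent uniform vectors $\sigma_1,\dots,\sigma_M\in\{\pm1\}^n$.

For $I\subseteq[M]$ of size $n-1$ and $j\notin I$, let $B_{I,j}$ have the rows $\sigma_i$, $i\in I$, followed by $\sigma_j$. Call $I$ *good* if both of the following hold:

- $s_{\min}(B_{I,j})>c/(M\sqrt n)$ for every $j\notin I$.
- $s_{\min}(B_{I,j_0})>c/\sqrt n$ for the least index $j_0\notin I$.

By (6), a given $I$ fails to be good with probability at most $(M+1)2^{-(1-\eta/2)n}+2Cc\le1/2$. Fix an outcome with at least $\frac12\binom M{n-1}$ good sets.

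Consider the vectors $y\in\mathbb R^n$ with $|\langle\sigma_j,y\rangle|>2\epsilon|y|$ for all $j\in[M]$. Let $\Sigma\subseteq\{\pm1\}^M$ be the set of their sign patterns $(\operatorname{sign}\langle\sigma_j,y\rangle)_j$. We claim that, for each good $I$, the set $\Sigma$ contains a subcube $Q_I$ whose free coordinates are exactly $I$.

Let $z$ be a Euclidean unit vector orthogonal to all $\sigma_i$, $i\in I$. For $j\notin I$,
$$|\langle\sigma_j,z\rangle|=\|B_{I,j}z\|>\frac{c}{M\sqrt n}.$$
Put $\delta=c^2/(2Mn^2)$. Given $\xi\in\{\pm1\}^I$, solve $B_{I,j_0}u=(\delta\xi,0)$. Then $\|u\|\le\delta n/c=c/(2Mn)$, and so $|\langle\sigma_j,u\rangle|\le c/(2M\sqrt n)$ for every $j$.

The vector $y=z+u$ has $\langle\sigma_i,y\rangle=\delta\xi_i$ for $i\in I$. For $j\notin I$, the number $\langle\sigma_j,y\rangle$ has the sign of $\langle\sigma_j,z\rangle$ and absolute value at least $\delta$. Finally, $|y|\le2\sqrt n$, and $\delta>4\epsilon\sqrt n$ because $\epsilon M\le2^{-\eta\sqrt n}$. This proves the claim.

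We next bound $|\Sigma|$ by a special case of the reverse Sauer inequality (Bollobás & Radcliffe, 1995). For good $J$, let $p_J(\xi)=\prod_{j\in J}\xi_j$, viewed as a function on $\Sigma$. The sum of $p_Ip_J$ over $Q_I$ equals $2^{n-1}$ if $J=I$. Otherwise it equals $0$, as we see by flipping a coordinate in $I\setminus J$. The functions $p_J$ are therefore linearly independent, and $|\Sigma|\ge\frac12\binom M{n-1}$.

Choose one vector $y$ with $|y|=1$ for each pattern in $\Sigma$. At least a $2^{-n}$ fraction of them lie in one closed orthant. Reflect coordinates, both in these vectors and in all $\sigma_j$, so that this orthant becomes $\mathbb R^n_+$. Let $W$ be the resulting set of probability vectors. Every $\sigma_j$ has margin greater than $2\epsilon$ on $W$, and any two members are separated by some $\sigma_j$. So $W$ is $\epsilon$-splittable, and
$$\log_2|W|\ge(n-1)\log_2(M/n)-n-1=(1-\eta-o(1))\,n\kappa .$$

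***Case 2: $\kappa<\sqrt n$.*** Put
$$k=\lfloor\kappa+2\log_2\eta\rfloor-8,\qquad b=k+1+\lceil\log_2n\rceil,\qquad p=n-b=(1-o(1))n.$$
For a sequence $\sigma^1,\dots,\sigma^k\in\{\pm1\}^p$, define
$$R_j=2^{k-j},\qquad y^j=\sum_{t=j}^kR_t\sigma^t,\qquad a=2^k\mathbf 1+y^1.$$
The entries of $a$ are integers in $[1,2^{k+1}-1]$, and $a$ determines the sequence. The sign vector of $y^j$ is $\sigma^j$.

Call the sequence *typical* if both of the following hold for every $j\in[k]$:

- $|y^j|$ differs from $pR_j$ by at most $\eta^2pR_j/2$.
- At most $2\eta p$ entries of $y^j$ have absolute value at most $\eta R_j$.

For a uniformly random sequence, the absolute values of the entries of $y^j$ are independent and uniform on $\{1,3,\dots,2R_j-1\}$. Each has mean $R_j$, and is at most $\eta R_j$ with probability at most $\eta$. By Hoeffding's inequality, the sequence fails to be typical with probability at most $3ke^{-\eta^4p/8}\le1/2$.

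Color $\{\pm1\}^p$ greedily so that distinct vectors of the same color differ in more than $3\eta p$ positions. The number of colors is at most the size of a Hamming ball of that radius. This is at most $2^{H(3\eta)p}$, where $H$ is the binary entropy. Hence there is a set $U$ of typical sequences, all having the same sequence of colors, with
$$|U|\ge\tfrac12\,2^{(1-H(3\eta))pk}.$$
To each member of $U$ assign the vector $(a,1,2,\dots,2^{b-1})\in\mathbb R^n_+$, whose entries sum to at most $n2^{k+3}$. Let $W$ consist of the normalizations of these vectors. They are distinct, so $|W|=|U|$.

To see that $W$ is $\epsilon$-splittable, take a subset of $U$ with at least two members. Let $j$ be the first index at which they do not all agree, and let $\sigma$ be the $j$-th vector of one of them. The vector $o=a-y^j$ is common to all of them. A member with $\sigma^j=\sigma$ satisfies
$$\langle\sigma,y^j\rangle=|y^j|\ge(1-\eta^2/2)\,pR_j .$$
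For any other member, $\sigma^j$ differs from $\sigma$ in at least $\eta p$ positions where $|y^j_i|>\eta R_j$. Hence
$$\langle\sigma,y^j\rangle\le|y^j|-2\eta^2pR_j\le(1-3\eta^2/2)\,pR_j .$$

Let $\theta$ be an odd integer within distance $1$ of $\langle\sigma,o\rangle+(1-\eta^2)pR_j$. On the chosen subset, $\langle\sigma,a\rangle-\theta$ takes both signs and has absolute value at least $\eta^2p/2-1\ge\eta^2n/4$. As $\theta$ lies between two values of $\langle\sigma,a\rangle$, we have $|\theta|<p2^{k+1}\le2^b$. The odd integer $-\theta$ can therefore be written as $\sum_{t=0}^{b-1}\pm2^t$.

Appending these $b$ signs to $\sigma$ gives a vector in $\{\pm1\}^n$. It splits the corresponding subset of $W$ with margin at least
$$\frac{\eta^2n/4}{n2^{k+3}}=\frac{\eta^2}{2^{k+5}}\ge8\epsilon .$$
Thus $W$ is $\epsilon$-splittable, and $\log_2|W|\ge(1-H(3\eta)-o(1))\,n\kappa$.

Since $\eta$ can be arbitrarily small, the two cases prove the lemma. $\square$

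**Proof of Theorem 5.** The lower bound follows from Lemmas 4 and 5. For the upper bound, we construct two sets satisfying Lemma 2(b) for a compact set $K$.

First, consider the $2^{n-1}$ hyperplanes $w(A)=w([n]\setminus A)$. By (4), they cut $\mathbb R^n$ into at most $2^{n^2}$ open cells. Choose a positive vector $w'$ in each cell that contains one, and take the union of the sets $S_{w'}$ from Lemma 3. Every $w\in\mathbb R^n_+$ lies in the closure of such a cell. For the representative $w'$ of that cell, $w'(A)\ge|w'|/2$ implies $w(A)\ge|w|/2$. The union is therefore a $1/2$-discretization with at most $k_n2^{n^2}$ points.

Second, let $\epsilon>0$ and $l=\lceil n/\epsilon\rceil$. For a probability vector $w$, let $w'=\lceil lw\rceil$. Since $l\le|w'|\le l+n$, there are at most $\binom{l+2n}{n}\le(e(1/\epsilon+3))^n$ such vectors. If $w'(A)\ge|w'|/2$, then $l\,w(A)\ge l/2-n$, and so $w(A)\ge1/2-\epsilon$. The union of these sets $S_{w'}$ is a $(1/2-\epsilon)$-discretization.

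Together the two constructions give
$$\mathcal N(n,\epsilon)\le k_n\cdot\min\big\{2^{n^2},\ (e(1/\epsilon+3))^n\big\},$$
and taking logarithms completes the proof. $\square$
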